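# How Much Context Does a Denoiser Need? A Separator Law for Markov Image Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a patch be denoised from a small context, and how much does it help to choose that context from the input? We answer both questions in the worst case over finite-state Markov image priors, on every bounded-degree graph. Let $s_G(K)$ be the number of edges per patch that must be cut to break the graph $G$ into pieces of at most $K$ patches. For priors with $q$ states, one fixed choice of $K$-patch contexts has noise-integrated error at most $4s_G(K)\log q$, with no mixing assumption. Our main result is a converse that matches up to constant factors once $q$ is polynomially large in $1/s_G$. It holds even when each context patch is selected after seeing the earlier ones. The proof builds a random code on the graph that the whole image decodes and that no small context can distinguish from independent bits. We deduce the worst-case population risk of patch retrieval, which on a grid is of order $(\log n)^{-1/2}$ for $n$ training images. We also identify the graph families on which diffusion transformers of bounded depth and weights can approach the Bayes risk.

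## 1 Introduction

A leading account of generalization in diffusion models holds that each patch is predicted from a small part of the noisy image [1, 2, 3]. Kang, Chen and Cheng [4] extend this account to diffusion transformers (DiTs). In their view, attention aggregates a context that may be non-contiguous and input-dependent, and the MLP predicts the patch from it. They model the image as a Markov random field on an arbitrary graph and prove exponential locality when the field is Gaussian. For other priors they leave locality as an assumption. They also leave open the population risk of their retrieval estimator, the patchwise linear denoiser (PLD).

Other guarantees for diffusion models rely on high temperature, weak noise, or an assumed decay of conditional dependence [5, 6, 7]. In a related estimation model, El Alaoui and Montanari [8] show that local estimation is asymptotically optimal on amenable graphs and can fail on random regular graphs. These results do not say how much context a given graph requires. We ask: *Given only the dependency graph of an image prior, how many patches must a denoiser read, and does it matter whether it chooses them adaptively?*

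Our results are as follows. Related work is discussed in Appendix A.

**(1) A separator law on every graph.** Up to constant factors, the worst-case error of a $K$-patch denoiser is the cost of cutting the graph into pieces of size about $K$ (Thm. 1). The upper bound is a short adaptation of a known entropy argument and uses fixed contexts. The lower bound is the main contribution. It holds on each individual graph, against adaptive contexts and arbitrary predictors.

**(2) The population risk of patch retrieval.** With $n$ training images and patch dimension $d_p$, the best cropping PLD obeys the same law with $K\asymp(\log n)/d_p$ (Thm. 2). On a grid, its sample complexity is independent of image size but exponential in $1/\epsilon^2$, where $\epsilon$ is the target error.

**(3) The reach of bounded DiTs.** Fixed contexts, adaptive linear aggregators, PLDs and bounded DiTs handle all Markov priors on exactly the same graph families (Thm. 3).

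The construction also gives codes with the optimal rate–distance tradeoff, up to constants, on every bounded-degree graph (Cor. 9).

## 2 Background and Problem Setup

Let $X=(X_1,\dots,X_M)$ be an image with patches $X_m\in\mathbb R^{d_p}$ and finite second moment. We index the noise level $\sigma$ by $t=\sigma^{-2}$ and observe $Y=\sqrt t\,X+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I)$. The global denoiser is $D^*_m(Y)=\mathbb E[X_m\mid Y]$. The error of a denoiser $D$ is

$$\mathcal E_t(D)=\frac1M\sum_m\mathbb E\|D_m(Y)-D_m^*(Y)\|^2 .$$

This is its excess squared-error risk per patch. A denoiser may depend on $t$, on the prior, and on independent randomness such as a training set.

**Definition 1 (Markov image prior).** Let $G=([M],E)$ be a graph. A prior belongs to $\mathcal M(G,q)$ if there are labels $Z\in[q]^M$ with two properties. Their law factorizes over the cliques of $G$. Given $Z$, the patches are independent, and the law of $X_m$ depends only on $m$ and $Z_m$.

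This class includes all $q$-state Markov random fields at all temperatures, as well as continuous images with Markov labels.

**Definition 2 (Aggregators).** In each case below, $D_m$ is an arbitrary function of the aggregate.

- *Fixed context $K$:* the aggregate is a set of at most $K$ patches chosen in advance.
- *Adaptive context $K$:* at most $K$ patches are read in turn, and each position may depend on the values already read.
- *Linear width $d_h$:* the aggregate consists of $d_h$ inner products $\langle u_r,Y\rangle$ with the whole image, and each $u_r$ may depend on the earlier results.

Attention that scores every patch is treated separately in Sec. 4.

**Definition 3 (Separator cost).**

$$s_G(K)=\frac1M\min\{|F|:\ F\subseteq E,\ \text{every component of }G-F\text{ has at most }K\text{ vertices}\}.$$

A family $\mathcal G$ of graphs is *hyperfinite* if $\sup_{G\in\mathcal G}s_G(K)\to0$ as $K\to\infty$.

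## 3 Separators determine the cost of local denoising

**Theorem 1 (Separator law, informal).** *For every bounded-degree graph $G$, every $K$, all large $q$ and all $d_p\ge\log_2q$,*

$$c\,\big(s_G(CK)-q^{-c}\big)\log q\ \le\ \sup_{\mathcal M(G,q)}\ \inf_{\text{adaptive context }K}\ \int_0^\infty\mathcal E_t(D)\,dt\ \le\ 4\,s_G(K)\log q .$$

*The constants depend only on the degree bound. The upper bound is achieved by fixed contexts that depend only on $G$. The full statement is in Appendix C.1.*

For $q^{-c}\le\epsilon\le c$ and large $M$, the theorem gives the following orders of magnitude.

| Graph | $s_G(K)$ | Worst-case context for error $\epsilon$ |
|---|---|---|
| Path | $1/K$ | $(\log q)/\epsilon$ |
| Square grid | $K^{-1/2}$ | $(\log q)^2/\epsilon^2$ |
| Expander | $1$, for $K\le M/2$ | $M$ |

**The Markov property gives polynomial locality on a grid.** Averaged over $t\in[\sigma^{-2},2\sigma^{-2}]$, a window of side $r$ has error $O(\sigma^2\log q/r)$ for every prior in the class. The rate $1/r$ is already attained with $q=8$ and scalar patches (Prop. 7). Hence the exponential locality assumption of [4] cannot hold with constants depending only on $q$ and $t$.

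**Adaptivity changes only the constants.** One attention pattern is within constant factors of minimax optimal for the whole class. On a different graph $G'=([M],E')$, the same pattern has integrated error at most

$$4\Big(s_G(K)+\frac{|E'\setminus E|}{M}\Big)\log q .$$

Only new edges are charged. This asymmetry is consistent with the finding in [4] that query–key weights transfer better from broad domains to narrow ones.

**The lower bound turns cuts into a code.** Linear programming duality distributes the separator cost over the vertices, and a flow smooths it. We place image bits in proportion to the resulting weights and tie them together by random local parity checks. The bits have low entropy, so the global denoiser estimates them well. Yet any collection of bits that $K$ patches could resolve is exactly independent. A polynomial approximation shows that adaptive reading cannot exploit the remaining dependence.

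### 3.1 Population risk of the patchwise linear denoiser

Given independent training images $x^{(1)},\dots,x^{(n)}$, the PLD of [4] is

$$\hat D_m(y)=\sum_{i=1}^n\operatorname{sm}_i\Big\{-\tfrac12\big\|S_m\big(y-\sqrt t\,x^{(j)}\big)\big\|^2_{\Gamma_m}\Big\}_{j\in[n]}\,x_m^{(i)},$$

where $\operatorname{sm}$ is the softmax. We call it a *cropping PLD* if $\Gamma_m=I$ and $S_m$ selects a set $B_m$ of patches. This set may have any size and may depend on the prior, $n$ and $t$.

**Theorem 2 (Risk of patch retrieval).** *Let $n\ge e^{8d_p}$, and consider priors in $\mathcal M(G,q)$ with entries in $[-1,1]$.*

1. *One cropping PLD satisfies, for all such priors,*
$$\int_0^1\mathcal E_t(\hat D)\,dt\le4\,s_G\Big(\frac{\log n}{8d_p}\Big)\log q+\frac{4d_p}{\sqrt n}.$$
2. *If $G$ has bounded degree, $q$ is large and $d_p\ge\log_2q$, then for one such prior, every cropping PLD satisfies*
$$\mathcal E_t(\hat D)\ge c\Big(s_G\Big(\frac{C\log n}{d_p}\Big)-q^{-c}\Big)\log q\qquad\text{for all }t\in[\tfrac12,1].$$

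On a large grid, for $q^{-c}\le\epsilon\le c$, the worst-case sample size for error $\epsilon$ therefore satisfies $\log n\asymp d_p(\log q)^2/\epsilon^2$.

## 4 Bounded DiTs as Local Denoisers

Softmax attention touches every patch, so it could in principle escape a bound on context size. We consider the following class of networks.

**Definition 4 ($\Lambda$-bounded DiT).** Start from $h_m=y_m$. Each of $L$ layers computes at most $\Lambda$ heads

$$\mathcal S_m=\sum_l\operatorname{sm}_l\{\omega_{ml'}+\alpha_{ml'}(h_m,h_{l'})\}_{l'\in[M]}\ \phi_l(h_l),$$

and replaces $h_m$ by a function $g_m$ of $h_m$ and the head outputs. The final $h_m$ is the prediction. The maps $\alpha,\phi,g$ are $\Lambda$-Lipschitz, and $|\alpha|,\|\phi\|\le\Lambda$. The widths and the positional biases $\omega_{ml}\in[-\infty,\infty)$ are unrestricted. All maps may depend on the layer, the head and $t$.

A standard DiT with bounded width and weights has this form, because stabilized layer normalization is bounded and Lipschitz.

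Say that a type of denoiser *handles* a graph family $\mathcal G$ if the following holds for all $q,d_p,T$ and $\epsilon>0$. One size bound suffices to achieve $\int_0^T\mathcal E_t\,dt\le\epsilon$ for every $G\in\mathcal G$ and every prior in $\mathcal M(G,q)$ with entries in $[-1,1]$.

**Theorem 3 (Reach of bounded DiTs).** *For a family $\mathcal G$ of bounded degree, the following are equivalent.*

- *(a) $\mathcal G$ is hyperfinite.*
- *(b) Fixed contexts of bounded size handle $\mathcal G$.*
- *(c) Aggregators of bounded linear width handle $\mathcal G$.*
- *(d) PLDs with boundedly many training images and arbitrary $S_m,\Gamma_m$ handle $\mathcal G$.*
- *(e) DiTs with bounded $L$ and $\Lambda$ handle $\mathcal G$.*

*On any family of bounded-degree expanders, for suitable constants $q,d_p,\epsilon$ and $T=1$, the context and the linear width must be $\Omega(M)$. For fixed $\Lambda$, the depth must be $\Omega(\sqrt{\log M})$.*

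## 5 Conclusion and limitations

The separator cost of the dependency graph determines the worst-case context of a denoiser and the worst-case sample size of patch retrieval. It also determines whether bounded DiTs can approach the Bayes risk. When the graph is known, adaptive selection can help for particular priors, but it improves the worst case by at most constant factors.

The hard priors are random codes and are not intended as models of natural images. The constants are large. The general lower bound needs $q\ge\operatorname{poly}(1/s_G)$, a condition we remove only on the square grid. The upper bound is averaged over patches and integrated over noise, so it does not certify the global coherence of samples. On the grid we do not determine the optimal linear width, and the matching bounds of Theorem 2 concern cropping PLDs only.

## Appendix A. Related Literature

**Locality in diffusion models.** Hu et al. [5] derive local denoising from decay of conditional mutual information. Such decay holds at high temperature or under weak noise [6], and Xi [7] relates locality to spatial mixing of the posterior. Hunt et al. [3] locate the memorization threshold of retrieval from a prescribed observation, where $\log n$ equals the mutual information. Theorem 2 instead optimizes over the context and compares with the global Bayes risk.

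**Entropy bounds for local estimation.** Bounding the value of distant observations by the entropy of a boundary is the idea of [8]. A one-dimensional form appears in [9]. Our upper bound is this argument for Gaussian noise. The counterexample in [8] is specific to random regular graphs and to estimators that read a ball.

**Codes with restricted connectivity.** Bravyi, Poulin and Terhal [10] bound the parameters of local codes by cutting the lattice. Baspin [11] attains their classical bound in Euclidean space, and Proposition 7 uses a similar layout of wires. On a general graph with edge expansion $h$, Baspin obtains dimension and distance $\Omega(h^2M/\log M)$, and notes that matching his upper bound would require rate $\Omega(h)$ and distance $\Omega(M)$. Corollary 9 attains those parameters, using $O(\log(2/h))$ bits per vertex where he uses $O(1)$.

**Techniques.** Random local maps that achieve cut bounds are familiar from tensor networks [12] and network coding [13]. Lemma 5 combines the rounding idea of [14] with the dual form of total-variation denoising [15]. Lemma 4 draws on the polynomial method [16] and on Fourier arguments for bounded independence [17]. The upper bound in Theorem 2 uses a standard importance-sampling estimate [18]. Lemma 8 is a Maurey-type sampling argument, related in spirit to [19].

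## Appendix B. Notation and background facts

Write $V=[M]$. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$, and let $\operatorname{vol}S=\sum_{v\in S}\deg v$. For weights $w$, write $w(S)=\sum_{v\in S}w_v$. For signs $x$, write $x^I=\prod_{j\in I}x_j$. Logarithms are natural unless marked.

We use the I-MMSE identity [20]. If $X$ has finite second moment and $\operatorname{mmse}(t)=\mathbb E\|X-\mathbb E[X\mid\sqrt tX+\varepsilon]\|^2$, then

$$\int_0^T\operatorname{mmse}(t)\,dt=2I(X;\sqrt TX+\varepsilon).\tag{1}$$

Since $\operatorname{mmse}$ is nonincreasing, a discrete $X$ satisfies

$$\operatorname{mmse}(t)\le 2H(X)/t.\tag{2}$$

## Appendix C. Main proofs

### C.1 Full statement of Theorem 1 and proof of the upper bound

**Theorem 1 (Separator law; full statement).** *Let $K\ge1$ be an integer.*

*(i) Every graph $G$ has a partition into blocks of at most $K$ vertices with the following property. Let $B(m)$ be the block of $m$, and let $D_m=\mathbb E[X_m\mid Y_{B(m)}]$. Then every prior in $\mathcal M(G,q)$ satisfies*

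$$\int_0^\infty\mathcal E_t(D)\,dt\le4s_G(K)\log q.$$

*(ii) For every $A\ge2$ there are $c,C>0$, and for every $\Delta$ there is $q_0(A,\Delta)$, such that the following holds. Let $G$ have maximum degree at most $\Delta$, let $q\ge q_0$ and $d_p\ge\log_2q$, and suppose that*

$$\eta:=\frac c\Delta\Big(s_G(CK)-q^{-1/(64\Delta)}\Big)\log q>0 .$$

*Then some prior in $\mathcal M(G,q)$ with entries in $[-1,1]$ satisfies $\mathcal E_t(D)\ge\eta$ for every $t\in[1/A,1]$ and every $D$ that has adaptive context $K$ or linear width at most $K\eta$. Its labels form a strictly positive pairwise Gibbs field, with interactions bounded in terms of $q$.*

*Proof of (i).* Take the components left by an optimal cut, in any order. Apply (1) to each block and to the whole image. With $Y$ observed at $t=T$,

$$M\int_0^T\mathcal E_t(D)\,dt=2\Big[\sum_BI(X_B;Y_B)-I(X;Y)\Big]=2\sum_BI(Y_B;Y_{\text{earlier blocks}}).$$

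By data processing, each term is at most $I(Z_B;Z_{V\setminus B})$. At most $|\partial B|$ vertices of $B$ have a neighbor outside $B$, and they separate the rest of $B$ from $V\setminus B$. Hence $I(Z_B;Z_{V\setminus B})\le|\partial B|\log q$. Use $\sum_B|\partial B|\le2Ms_G(K)$ and let $T\to\infty$. ∎

Counting the cut edges of $G'$ in this proof gives the transfer bound of Sec. 3. Part (ii) is proved in C.2–C.5.

### C.2 Bounded independence defeats adaptive aggregation

Put $W=10^6K$. A *layout* of finitely many bits $j$ consists of costs $\gamma_j>0$ and amplitudes $a_{vj}\ge0$ such that

$$\sum_va_{vj}^2=1\ \text{ for each }j,\qquad\sum_j\gamma_ja_{vj}^2\le1\ \text{ for each }v.\tag{3}$$

Given signs $x_j=\pm1$, patch $X_v$ lists the numbers $a_{vj}x_j$ with $a_{vj}>0$, padded by zeros.

A set of bits is *light* if removing at most one element leaves total cost at most $2W$. Subsets of light sets are light. A random sign vector $x$ is *pseudorandom* if $\mathbb Ex^I=0$ for every nonempty light $I$.

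**Lemma 4.** *Let $x$ be pseudorandom and $t\le1$. An estimator $f$ of a bit $x_{j_0}$ satisfies $\mathbb E(x_{j_0}-f)^2\ge1/4$ in each of the following cases.*

- *(a) It has adaptive context $K$.*
- *(b) It has linear width $d_h\ge1$, and every set of at most $200d_h$ bits is light.*

*Proof.* We may assume that $f$ is deterministic and $|f|\le1$, so the loss lies in $[0,4]$.

If $x$ is uniform, all the information about $x_{j_0}$ is in one observation $\sqrt t\,x_{j_0}+\mathcal N(0,1)$. Since $4u(1-u)\ge2\min(u,1-u)$, the risk is at least twice the Bayes error probability. It is therefore at least $2\Phi(-1)>0.31$. We show that the pseudorandom and uniform risks differ by at most $0.05$.

**(a)** For $\lambda\in\mathbb C$, let $e_\lambda(g)=\exp(\lambda g-\lambda^2/2-|\lambda|^2/2)$. For standard normal $g$,

$$\mathbb E\,e_\lambda(g)\overline{e_{\lambda'}(g)}=\exp\big(\lambda\overline{\lambda'}-|\lambda|^2/2-|\lambda'|^2/2\big).\tag{4}$$

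Let $y=(y_1,y_2,\dots)$ be the patches read, at distinct positions $v_r=v_r(y_1,\dots,y_{r-1})$. Write $y_{rj}$ for the coordinate of $y_r$ that carries bit $j$. For real $\theta$, define

$$\psi_{x,\theta}(y)=\prod_r\prod_je_{\lambda_{rj}}(y_{rj}),\qquad\lambda_{rj}=\tfrac12\sqrt t\,a_{v_rj}\,x_je^{i\theta\gamma_j}.$$

Norms and inner products are taken under the standard Gaussian law of $y$. With respect to this law, $\psi_{x,0}^2$ is the density of the transcript given $x$.

Let $\psi^{(r)}$ be the product over the first $r$ reads. Integrating out $y_r$ with (4) gives $\|\psi^{(r)}_{x,\theta}\|_2=1$ and

$$\langle\psi^{(r)}_{x,\theta},\psi^{(r)}_{x,0}\rangle=\mathbb E\big[\psi^{(r-1)}_{x,\theta}\psi^{(r-1)}_{x,0}e^{u}\big],\qquad u=\frac t4\sum_ja_{v_rj}^2(e^{i\theta\gamma_j}-1).$$

Here $\operatorname{Re}u\le0$, so (3) gives $|e^u-1|\le|u|\le|\theta|/4$. By Cauchy–Schwarz, each read changes the inner product by at most $|\theta|/4$. Therefore

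$$\|\psi_{x,\theta}-\psi_{x,0}\|_2^2\le K|\theta|/2.$$

Now let $\theta$ have the Fejér density $(1-\cos W\theta)/(\pi W\theta^2)$. Its characteristic function is $(1-|u|/W)_+$. The bound $1-\cos u\le\min(u^2/2,2)$ gives $\mathbb E|\theta|^{1/2}\le2.5W^{-1/2}$. Thus $\tilde\psi_x=\mathbb E_\theta\psi_{x,\theta}$ satisfies $\|\tilde\psi_x-\psi_{x,0}\|_2\le0.002$, and so

$$\|\tilde\psi_x^2-\psi_{x,0}^2\|_1\le0.005\quad\text{for every }x.\tag{5}$$

For fixed $y$, the numbers $|\lambda_{rj}|$ do not depend on $x$ or $\theta$. Hence $\psi_{x,\theta}(y)$ is an entire function of the variables $x_je^{i\theta\gamma_j}$. Averaging over $\theta$ removes every monomial whose cost-weighted degree exceeds $W$. So $\tilde\psi_x(y)$ is a linear combination of monomials $x^I$ with $\gamma(I)\le W$.

It follows that $(x_{j_0}-f(y))^2\tilde\psi_x(y)^2$ contains only light monomials. Its mean is the same for pseudorandom and uniform $x$. By (5), the two risks differ by at most $2\cdot4\cdot0.005=0.04$.

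**(b)** Write $d=d_h$ and $J=100d$. By Gram–Schmidt, we may assume that the measurement vectors are the orthonormal rows of a matrix $U(y)$, where $y\in\mathbb R^d$ is the transcript. The joint density of $x_{j_0}=\pm1$ and $y$ is

$$p(\pm,y)=\mathbb E\big[\mathbf 1\{x_{j_0}=\pm1\}\,\varphi(y-\zeta)\big],\qquad\zeta=\sqrt t\,U(y)X,$$

where $\varphi$ is the standard Gaussian density. Let $p_0$ be the same density for uniform $x$.

Fix $y$. By (3), $\langle\xi,\zeta\rangle$ is a linear form in $x$ whose coefficient vector has norm at most $\|\xi\|$. Its moment of order $2J$ is therefore at most $(2J-1)!!\,\|\xi\|^{2J}$ under both laws. Expand $e^{i\langle\xi,\zeta\rangle}$ to order $2J-1$. The two means of $\mathbf 1\{x_{j_0}=\pm1\}e^{i\langle\xi,\zeta\rangle}$ then differ by at most

$$2\min\Big\{1,\frac{(\|\xi\|^2/2)^J}{J!}\Big\}\le2(2/3)^{J/2}e^{3\|\xi\|^2/8}.$$

Here we used $\min(1,u)\le\sqrt u$ and $u^J/J!\le(2/3)^Je^{3u/2}$. Fourier inversion of $\varphi$ now gives $|p-p_0|\le2(2/3)^{J/2}$ at every $y$.

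For uniform $x$ and an independent standard Gaussian vector $g$,

$$\mathbb Ee^{\|\zeta\|^2/4}=\mathbb Ee^{\langle g,\zeta\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$

Together with $\|y\|^2\le3\|y-\zeta\|^2+\frac32\|\zeta\|^2$, this gives $p_0(\pm,y)\le e^{-\|y\|^2/6}$. Bound $(p_0-p)_+$ by the geometric mean of the two estimates and integrate. The total variation distance is at most $2\sqrt2\,(2/3)^{25d}(12\pi)^{d/2}<0.01$, so the risks differ by at most $0.04$. ∎

### C.3 Spreading the separator cost over the vertices

**Lemma 5.** *Let $K'\ge1$ and $\kappa=Ms_G(K')$. There are weights $0\le w_v\le2\deg v$ with $w(V)=\kappa$ such that, for all $S\subseteq V$ and $\alpha\in[0,1]^V$,*

$$\sum_{v\in S}\alpha_vw_v\le\frac{\|\alpha\|_1}{K'}\,w(S)+2|\partial S|.\tag{6}$$

*Proof.* Maximize $y(V)$ over $y\ge0$, subject to $y(S)\le|\partial S|$ whenever $|S|\le K'$. The dual program minimizes $\sum_S\lambda_S|\partial S|$ over fractional covers of $V$ by such sets.

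Given an optimal cover, give each set an independent exponential clock of rate $\lambda_S$. Assign each vertex to the earliest set containing it. An edge $e$ is cut only if the earliest set meeting it contains exactly one endpoint. This has probability at most $\sum_{S:e\in\partial S}\lambda_S$. The parts have size at most $K'$, so an optimal $y$ has $y(V)\ge\kappa$.

Next, consider flows carrying at most one unit on each edge. Let $w_v$ be $y_v$ minus the net outflow from $v$, and choose the flow that minimizes $\sum_vw_v^2$. Then $w(V)=y(V)$ and $w_v\le2\deg v$. If $u$ and $v$ are adjacent and $w_u>w_v$, minimality forces a full unit of flow from $u$ to $v$. The set $\{w<0\}$ thus receives flow on all its boundary edges and has nonnegative total weight. It must be empty.

Fix $S$. Let $h=w(S)/K'$ and $T=\{v\in S:w_v>h\}$. Then $|T|\le K'$, so $y(T)\le|\partial T|$. Writing $f_e$ for the flow out of $T$ along $e$,

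$$w(T)\le\sum_{e\in\partial T}(1-f_e)\le2|\partial S|.$$

The last step holds because $f_e=1$ on edges from $T$ to $S\setminus T$, and the other edges of $\partial T$ lie in $\partial S$. Now $\sum_{v\in S}\alpha_vw_v\le h\|\alpha\|_1+w(T)$, which gives (6). Scaling $w$ down to total weight $\kappa$ preserves all the bounds. ∎

### C.4 A random code on the graph

Fix $0<\rho\le1/256$, and set

$$k=\lceil\log_2(4/\rho)\rceil,\qquad C=\lceil4\cdot10^6k/\rho\rceil.$$

For an integer $\beta\ge2^{k+2}/\rho$, set $b=20k\beta$ and $p=2^{-b/16}$.

**Lemma 6.** *Let $G$ be connected with maximum degree at most $\Delta$. Suppose that $\kappa:=Ms_G(CK)\ge pM$, and let $N=\beta\kappa$. Then there are a layout with between $(1-\rho)N$ and $N$ bits and total cost at most $M$, a subspace $\mathcal C\subseteq(\mathbb F_2^b)^E$, and linear forms $\ell_j$, with these properties.*

1. *$\mathcal C$ is defined by at most $b|E|$ parity checks, each involving only the edges at one vertex. Also $\dim\mathcal C\le3\rho N$.*
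2. *Each $\ell_j$ involves only the edges at one vertex, its home. A walk $P_j$ starts there and visits every $v$ with $a_{vj}>0$. Each edge is used by at most two walks, and each vertex by at most $b\Delta$.*
3. *For $z$ uniform in $\mathcal C$, the signs $x_j=(-1)^{\ell_j(z)}$ are pseudorandom.*

*Proof.* **Step 1: the layout.** Take $w$ from Lemma 5 with $K'=CK$, and let $\mu=\beta w$. Follow the depth-first tour of a spanning tree, which traverses each tree edge twice, and order the vertices by first visit. In this order, give each $v$ a half-open interval of length $\mu_v$, so that the intervals partition $[0,N)$.

For $j\in[N]$, let $o_{vj}$ be the length of the overlap between the interval of $v$ and $[j-1,j)$. With the convention $0/0=0$, define

$$\gamma_j=\sum_v\frac{o_{vj}}{\mu_v},\qquad a_{vj}^2=\frac{o_{vj}}{\mu_v\gamma_j}.$$

Then (3) holds and $\sum_j\gamma_j\le M$.

Consider the first and last vertices with $o_{vj}>0$. Let the first be the home of $j$, and let $P_j$ be the part of the tour between their first visits. Different walks share no step of the tour. So each edge is used by at most two walks, and $v$ is visited by at most $\mu_v+1+\Delta\le b\Delta$ of them.

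**Step 2: counting light sets.** Fix $S\subseteq V$. At most $2|\partial S|$ walks use an edge of $\partial S$. Hence any set $I$ of bits with homes in $S$ satisfies

$$|I|\le\sum_{v\in S}\sum_{j\in I}o_{vj}+2|\partial S|.$$

In particular, at most $n_S=\mu(S)+2|\partial S|$ bits have homes in $S$.

If $I$ is light, remove at most one element to obtain $I'$ of cost at most $2W$. Apply (6) with $\alpha_v=\sum_{j\in I'}o_{vj}/\mu_v$, for which $\|\alpha\|_1\le2W$. This gives

$$|I|\le n_*:=1+\frac{\rho}{2k}\mu(S)+(2\beta+2)|\partial S|.$$

The number of light sets with homes in $S$, including the empty set, is therefore at most

$$2^{kn_*}(1+2^{-k})^{n_S}\le2^{\,k+\rho\mu(S)+b|\partial S|/4}.\tag{7}$$

We used $\log_2(1+2^{-k})\le2^{1-k}\le\rho/2$ and $k(2\beta+2)+\rho\le5k\beta=b/4$.

**Step 3: random checks.** In the same vertex order, lay consecutive half-open intervals of lengths $\rho\mu_v+2p$. Let $\tau_v$ be the number of integers in the interval of $v$.

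A set $S$ consists of at most $|\partial S|+1$ runs in this order, because the tour crosses $\partial S$ at least twice between consecutive runs. Therefore

$$\tau(S)\ge\rho\mu(S)+2p|S|-|\partial S|-1,\qquad\tau(V)\le\rho N+2pM+1\le2\rho N.\tag{8}$$

Also $\tau_v\le2\rho\beta\deg v+2\le\frac b2\deg v$.

Give vertex $v$ exactly $\frac b2\deg v-\tau_v$ checks, together with the forms $\ell_j$ of the bits whose home is $v$. Call all of these its *rows*. Choose each row independently and uniformly among the linear forms in the $b\deg v$ edge variables at $v$.

**Step 4: few light relations.** A *relation* is a nonempty set of rows that sums to zero. It is light if its set of bits, which may be empty, is light. Its *support* is the set of vertices that own its rows.

Fix a set of rows with support $S$. Their sum is uniform over forms in the variables of the $(\operatorname{vol}S+|\partial S|)/2$ edges that meet $S$. There are $2^{b\operatorname{vol}S/2-\tau(S)}$ ways to choose checks from $S$. By (7) and (8), the expected number of light relations with support $S$ is at most

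$$2^{\,k+\rho\mu(S)-\tau(S)-b|\partial S|/4}\le2^{\,k+1-2p|S|-(b/4-1)|\partial S|}\le2^{k+1}(1-p)^{|S|}p^{2|\partial S|}.$$

The last step uses $4^{-p}\le1-p$ for $p\le1/2$, and $b/4-1\ge b/8$.

To sum over $S$, delete each edge of $G$ independently with probability $p$. A connected set $S$ becomes a component with probability at least $(1-p)^{|S|}p^{|\partial S|}$. There are at most $M$ components, so

$$\sum_{S\text{ connected}}(1-p)^{|S|}p^{|\partial S|}\le M.$$

Every nonempty $S\ne V$ has $|\partial S|\ge1$. Hence the number $R$ of light relations with connected support satisfies

$$\mathbb ER\le2^{k+1}(pM+1)\le2^{k+2}\kappa\le\rho N.$$

**Step 5: deletion.** Fix rows with $R\le\rho N$, and delete one row from each of these $R$ relations. Distinct components of a support meet disjoint sets of edges. So every light relation splits into light relations with connected support, and none survives the deletion.

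Keep the bits whose forms survive, and let $\mathcal C$ be the kernel of the surviving checks. These checks are linearly independent, so $\dim\mathcal C\le\tau(V)+R\le3\rho N$.

For a nonempty light set $I$ of surviving bits, $\sum_{j\in I}\ell_j$ is not in the span of the surviving checks. It is therefore nonzero on $\mathcal C$, and $\mathbb Ex^I=0$. ∎

### C.5 Proof of Theorem 1(ii)

Take $\rho=1/(128A)$ and $\beta=\lfloor\log_2q/(40k\Delta)\rfloor$. For $q\ge q_0$, the integer $\beta$ is large enough for Lemma 6, and

$$2b\Delta\le\log_2q,\qquad p\le q^{-1/(64\Delta)},\qquad4b\Delta e^{-b/2}\le\rho\beta p.\tag{9}$$

Apply Lemma 6 independently to every component of $G$ that meets its hypothesis. On the other components, use constant labels and zero patches. Now let $N$ be the sum of the values $\beta\kappa$, and let $\mathcal C$ be the direct sum of the codes. The skipped components account for at most $pM$ cut edges, so $N\ge\beta(s_G(CK)-p)M$. With $c=1/(1280k)$, this gives

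$$\eta\le N/(16M).$$

Discard the bits of cost greater than $4M/N$. There are at most $N/4$ of them, so at least $N/2$ bits remain. Every set of at most $WN/(2M)$ remaining bits is light. In particular, the hypothesis of Lemma 4(b) holds whenever $d_h\le K\eta$.

**The prior.** The label $Z_v$ holds a copy of the variables on each edge at $v$, and a copy of each bit $j$ whose walk visits $v$. This takes at most $2b\Delta\le\log_2q$ binary digits. Consider the following parity equations:

- the checks defining $\mathcal C$;
- agreement of the two copies of each edge variable;
- equality of the home copy of bit $j$ with $\ell_j$;
- agreement of the copies of bit $j$ along $P_j$.

Each equation involves one vertex or one edge. A component with $M'$ vertices has at most $2b\Delta M'$ equations. The solution space $\mathcal C'$ is isomorphic to $\mathcal C$.

Let $\mathbb P(Z)\propto e^{-b\cdot\operatorname{viol}(Z)}$, where $\operatorname{viol}$ counts violated equations. Let $X_v$ list the numbers $a_{vj}(-1)^{\text{copy of }j\text{ at }v}$ with $a_{vj}>0$. This uses at most $b\Delta\le d_p/2$ coordinates, and the prior belongs to $\mathcal M(G,q)$.

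**The global risk is small.** Let $\Xi(u)=\sum_Ze^{-u\operatorname{viol}(Z)}$, and let $n_e$ be the number of equations. Each pattern of violations has either $0$ or $|\mathcal C|$ preimages. Hence

$$|\mathcal C|\le\Xi(u)\le|\mathcal C|(1+e^{-u})^{n_e}.$$

We have $\log\Xi(b)=H(Z)-b\,\mathbb E\operatorname{viol}$. The Gibbs variational inequality gives $\log\Xi(b/2)\ge H(Z)-\frac b2\mathbb E\operatorname{viol}$. Using (9) and $\kappa\ge pM'$ on each retained component, we obtain

$$H(Z)\le2\log\Xi(b/2)-\log\Xi(b)\le\log|\mathcal C|+2n_ee^{-b/2}\le4\rho N.$$

By (2), the total risk of the global denoiser at $t\ge1/A$ is at most $8\rho AN=N/16$.

**The local risk is large.** The law of $Z$ is invariant under translation by $\mathcal C'$. So we may write $Z=Z'+U$, with $U$ uniform on $\mathcal C'$ and independent of $Z'$. Reveal $Z'$ to the denoiser. After known sign changes of the coordinates, we are in the setting of Lemma 4. Thus, for each $v$,

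$$\mathbb E\|X_v-D_v(Y)\|^2\ge\frac14\sum_ja_{vj}^2.\tag{10}$$

Summing over $v$ gives total risk at least $N/8$. Hence $\mathcal E_t(D)\ge N/(16M)\ge\eta$. ∎

The labels need not be hidden. Use a spare coordinate of $X_v$ to encode $Z_v$ injectively at very small amplitude. Then $X$ itself is a Markov random field. The entropy bound is unchanged, and the law of $Y$ moves arbitrarily little in total variation. The slack in Lemma 4, from $0.26$ to $1/4$, preserves (10).

### C.6 The square grid with a fixed alphabet

Tiling the $\sqrt M\times\sqrt M$ grid by squares gives $s_G(K)\le2/\lfloor\sqrt K\rfloor$. Conversely, every finite $S\subset\mathbb Z^2$ has at least $4\sqrt{|S|}$ boundary edges. Summing over the pieces of a cut gives $s_G(K)\ge2/\sqrt K-2/\sqrt M$.

**Proposition 7.** *There are absolute constants $c,C>0$ with the following property. On the square grid with $M\ge CK$, some prior in $\mathcal M(G,8)$ with $d_p=1$ has $\mathcal E_t(D)\ge c/\sqrt K$ for all $t\in[\frac12,1]$ and all $D$ with adaptive context $K$.*

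*Proof.* For a small absolute $\delta>0$ and all large $r$, there is a binary $r\times\lfloor r/32\rfloor$ matrix $Q$ in which any $\delta r$ rows are independent. This follows from a union bound for a random matrix.

Place at least $M/(4r^2)$ disjoint $r\times r$ tiles in the grid, and set all other patches to zero. In each tile, draw an independent uniform binary vector $u$. Set every patch in row $j$ equal to $r^{-1/2}(-1)^{(Qu)_j}$.

Three binary digits per site make this prior Markov. They are the entry of $u$ for that column, the partial sum of $(Qu)_j$ along the row, and the final value $(Qu)_j$. Each constraint among them involves one site or two adjacent sites.

This is a layout with all costs equal to $r$ and with $N\ge M/(4r)$ bits. Light sets have at most $1+2W/r$ elements. This is at most $\delta r$ when $r$ is a large constant multiple of $\sqrt K$, so the bits are pseudorandom. Lemma 4 gives total local risk at least $N/4$. The entropy is at most $N/32$, so (2) gives global risk at most $N/8$. ∎

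### C.7 Proof of Theorem 2

**Upper bound.** Use the blocks of Theorem 1(i). Fix a block $B$, its observation $y$, and one coordinate $f\in[-1,1]$ of the target patch. Let $\bar f$ be the posterior mean of $f$ given $y$, and let $\hat f$ be the PLD output.

The weights $r_i=p(y\mid x_B^{(i)})/p(y)$ are independent with mean $1$. Call their second moment $\chi(y)$. We have

$$\hat f-\bar f=\Big(1-\frac1n\sum_ir_i\Big)\hat f+\Big(\frac1n\sum_ir_if(x^{(i)})-\bar f\Big).$$

Each term has mean square at most $\chi(y)/n$. By Jensen's inequality applied to $1/p(y)$, with $X'$ an independent copy of $X$,

$$\mathbb E\chi(Y_B)\le\mathbb Ee^{t\|X_B-X_B'\|^2}\le e^{4tKd_p}.$$

Therefore

$$\mathbb E\big\|\hat D_m-\mathbb E[X_m\mid Y_B]\big\|^2\le4d_pe^{4tKd_p}/n.\tag{11}$$

This error is orthogonal to $\mathbb E[X_m\mid Y_B]-D_m^*$. Take $K=\lfloor\log n/(8d_p)\rfloor$ and apply Theorem 1(i).

**Lower bound.** Use the prior of C.5 with $A=2$ and $K=\lceil2304\log n/d_p\rceil$. Fill $d'=\lceil d_p/2\rceil$ unused coordinates of every patch with independent uniform signs. The prior remains in $\mathcal M(G,q)$. Each added coordinate has Bayes risk at most $1/(1+t)\le2/3$.

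If $|B_m|\le K$, then (10) holds on the original coordinates of patch $m$. The added signs and the training set act as independent randomness.

Suppose that $|B_m|>K$. Let $\xi$ collect the $d'|B_m|$ added signs in $B_m$, and let $\hat\xi$ be their softmax average over the training images. Then

$$\mathbb E\langle\xi,\hat\xi\rangle\le\mathbb E\max_{i\le n}\langle\xi,\xi^{(i)}\rangle\le\sqrt{2d'|B_m|\log n}.$$

These coordinates are exchangeable. So each has correlation at most $\sqrt{2\log n/(d'K)}\le1/24$ with its prediction. If $m\notin B_m$, the added coordinates of patch $m$ have correlation zero with their predictions.

In either case, each added coordinate of patch $m$ has risk at least $11/12$. Their total excess risk is at least $d'/4\ge\frac14\sum_ja_{mj}^2$.

Summing over $m$, the risk of the PLD is at least $N/8$ plus the Bayes risk of the added signs. The global risk is at most $N/16$ plus the same quantity. Hence $\mathcal E_t(\hat D)\ge\eta$. ∎

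### C.8 Proof of Theorem 3

**Lemma 8.** *Let $0<\delta<1$. For every $\Lambda$-bounded DiT of depth $L$, there is a random denoiser with fixed contexts of size at most $(C_\Lambda^L/\delta)^L$ that approximates it within mean square $\delta$, for every input and every patch.*

*Proof.* For one head at position $m$, let $\pi$ be the softmax of the biases $\omega_{m\cdot}$, and let $F_l=(e^{\alpha_{ml}}\phi_l,\ e^{\alpha_{ml}})$. The head output is the ratio of the two components of $\sum_l\pi_lF_l(h_m,h_l)$.

Each $F_l$ is bounded and Lipschitz. It takes values in the convex set $\{(u,s):s\ge e^{-\Lambda},\ \|u\|\le\Lambda s\}$, on which the ratio $u/s$ is Lipschitz. All constants depend only on $\Lambda$.

Replace each $\pi$ by the empirical law of $R$ independent samples, drawn afresh for every layer, head and position. Let $e_\ell$ be the largest root-mean-square error of a token after $\ell$ layers. The new samples are independent of the current tokens, so

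$$e_{\ell+1}\le C'(e_\ell+R^{-1/2})$$

for some $C'=C'(\Lambda)\ge1$. Thus $e_L\le(2C')^LR^{-1/2}$. Each output depends on at most $(1+\Lambda R)^L$ patches. Take $R=\lceil(2C')^{2L}/\delta\rceil$. ∎

*Proof of Theorem 3.* Assume (a). Theorem 1(i) gives (b), and (b) implies (c). Inequality (11) gives (d).

For (e), use one layer with $K$ heads. Each head attends to one patch of $B(m)$ and returns it with its entries clipped to a large interval. The predictor is the block denoiser. Its Jacobian is $\sqrt t\operatorname{Cov}(X_m,X_B\mid Y_B)$, which has norm at most $\sqrt TKd_p$. The clipping error therefore tends to zero uniformly as the interval grows.

Next, (d) implies (c). Given the training set, a PLD depends on $y$ only through the $n$ forms $\langle S_m^\top\Gamma_mS_mx^{(i)},y\rangle$.

Suppose that (a) fails. Then there is $s_0>0$ such that, for every $K$, some $G\in\mathcal G$ has $s_G(CK)\ge s_0$. Fix $q\ge q_0$ with $q^{-1/(64\Delta)}\le s_0/2$, and let $d_p=\lceil\log_2q\rceil$. Theorem 1(ii) with $A=2$ gives priors with $\eta\ge\eta_0>0$ for arbitrarily large $K$. This rules out (c).

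Apply Lemma 8 with $\delta=\min(\eta_0,1)/4$. By the triangle inequality, every DiT with $(C_\Lambda^L/\delta)^L\le K$ has $\mathcal E_t\ge\eta_0/4$ on $[\frac12,1]$. This rules out (e).

Finally, suppose that $|\partial S|\ge h|S|$ for all $|S|\le M/2$. Then $s_G(M/2)\ge h/2$, so we may take $K=\lfloor M/(2C)\rfloor$. This gives the three bounds for expanders. ∎

### C.9 Optimal codes on every graph

A *code on $G$* is a binary linear code that stores at most $\log_2q$ digits at each vertex and whose parity checks each involve one vertex or one edge. Its *distance* is the least number of vertices on which a nonzero codeword is nonzero.

**Corollary 9.** *Every code on $G$ with distance greater than $K$ has dimension at most $Ms_G(K)\log_2q$. Under the hypotheses of Theorem 1(ii), some such code has dimension at least $\eta M$.*

*Proof.* The upper bound is the argument of [10]. Mark one endpoint of each edge in an optimal cut. If a codeword vanishes on the marked vertices, its restriction to any piece is again a codeword. That restriction is supported on at most $K$ vertices, so it is zero. Hence the marked vertices determine the codeword.

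For the lower bound, use the rows that survive Step 5 of Lemma 6, on each component retained in C.5. Store one coefficient for each row at its owner, and copy the coefficient of $\ell_j$ along $P_j$. This takes at most $2b\Delta$ digits per vertex. Require the corresponding linear combination of the rows to vanish, which imposes $b$ checks on each edge. The dimension is at least $N-\tau(V)-R\ge(1-3\rho)N\ge\eta M$.

A nonzero codeword is a relation, so its set $I$ of bits is not light. The codeword is nonzero at every $v$ with $o_{vj}>0$ for some $j\in I$. The number of such vertices is at least

$$\sum_v\sum_{j\in I}\frac{o_{vj}}{\mu_v}=\gamma(I)>2W>K.\qquad∎$$
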